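\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,fullpage,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
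\DeclareMathOperator{\tr}{tr}
\setlist[enumerate]{label=(\alph*)}

\begin{document}

\title{Recovering time-varying L\'evy-driven state space models\\ from arbitrarily sparse observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the dynamics of a non-Gaussian L\'evy-driven state space model can be read off its one-dimensional marginal distributions. If the law of the noise is known, one marginal determines the kernel function up to sign among models of all orders, unless the eigenvalues are real, simple and in rational proportion. In the latter case there are genuine exceptions. If the noise is unknown, one marginal does not suffice, but time variation does: under an explicit condition, the marginals of a locally stationary model determine the coefficient functions and the noise up to the units of time and amplitude. We construct an estimator of the coefficient functions that attains the minimax rate no matter how far apart the observations are on the time scale of the dynamics.
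\end{abstract}

\section{Introduction}
\label{sec1}
L\'evy-driven state space models, or equivalently CARMA processes, are a standard description of linear dynamics in continuous time. Locally stationary versions were introduced by Bitter, Stelzer and Str\"oh \cite{BSS}. Following the discrete-time approach of \cite{DRW}, Stelzer and Str\"oh \cite{SS} approximate such a process $Y_N$ near a time $u$ by a stationary process
\begin{gather}\label{eq:frozen}
\tilde Y_u(t)=\int_{-\infty}^t g_u(t-s)L(ds),\qquad g_u(s)=B(u)^\top e^{A(u)s}C(u),
\end{gather}
and they prove limit theorems for observations on a grid of size $\delta_N$. They consider two schemes. Under (O1) the number $N\delta_N$ is constant. Under (O2) it tends to infinity, so that consecutive observations become independent.

The purpose of these limit theorems is inference on the coefficient functions. Under (O2) there is an evident obstacle. The sample autocovariances in \cite{SS} and the contrasts of Str\"oh \cite{St} use additional values of $Y_N$ at distance $\mathcal O(1/N)$ from each grid point, and these values are not part of the sample. What the sample itself delivers is the law of the single real random variable $\tilde Y_u(0)$ for each $u$. For Brownian noise this is one number, the variance. It is natural to expect that the dynamics are lost.

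In the present work we prove that they are not lost if $L$ has jumps.
\begin{enumerate}[label=(\roman*)]
\item If the law of $L$ is known, the law of $\tilde Y_u(0)$ determines $g_u$ up to sign among the kernels of all state space models, provided that $g_u$ is not a polynomial in one exponential $e^{-\tau s}$ (Theorem \ref{thm:known}). Some proviso is needed: we exhibit a CAR(2) and a CAR(3) process whose marginals agree for every $L$.
\item If the law of $L$ is unknown, any two kernels can produce the same marginal. But suppose that the ratio of the two slowest eigenvalues changes over time, in a model whose slowest mode is known to be simple and either real or oscillating. Under a non-resonance condition, the marginals then determine both the kernels and the law of $L$, up to two scaling constants (Theorem \ref{thm:unknown}).
\item In these situations, coefficient functions of smoothness $\beta$ can be estimated at non-resonant times at the rate $\delta_N^{\beta/(2\beta+1)}$, however fast $N\delta_N$ grows, and this rate is optimal (Theorems \ref{thm:upper} and \ref{thm:lower}).
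\end{enumerate}
There is no restriction on the frequencies of the model, no minimum phase condition, and the matrices $A(u)$ need not commute.

The usual estimators for sampled CARMA processes rely on the dependence between observations, see \cite{ScS,BFS}. Marginal distributions have been used for the converse problem of recovering $L$ when the kernel is known \cite{BPW,GRS}, and the multiplicative deconvolution \eqref{eq:mellin} below is taken from that literature. Identically distributed stochastic integrals were studied by Laha and Lukacs, following Marcinkiewicz \cite{Ma}; see the survey \cite{PR}. That theory leads to the condition that the integrands have the same power integrals, which for general integrands allows arbitrary rearrangements. Our main point is that a state space kernel has no such rearrangement, apart from the exceptional class. The closest identification result that we know is due to Recke and Hansen \cite{RH}. They recover a generic drift matrix, up to scale, from the joint stationary law of the \emph{whole} state vector when the noise has independent non-Gaussian coordinates. Here only one linear functional of the state is seen.

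The proof of (i) differentiates a distribution function and obtains a linear relation between branches of inverse functions. This step is modelled on the polynomial moment problem \cite{PM}. We then rule out such relations by Ax's theorem \cite{Ax}, used to construct derivations as in \cite{Ki}. The proof of (ii) starts from a cross relation of the kind used in multichannel blind identification \cite{XLTK} and follows the poles of a Mellin transform as they move with $u$.

Section \ref{sec2} collects facts on kernels and marginals. Sections \ref{sec3} and \ref{sec4} treat known and unknown noise. Each contains an infinitesimal version of its main result, which is needed for the rates in Section \ref{sec5}.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\top$ for transposition, a prime for derivatives and $\Leb$ for Lebesgue measure. All L\'evy processes are real, two-sided, centered and square integrable. The Gaussian variance, L\'evy measure and characteristic exponent of $L$ are $\Sigma$, $\nu$ and $\Psi_L$, and $\cum_j(L)$ is the $j$-th cumulant of $L(1)$. We call $L$ non-Gaussian if $\nu\neq0$. Constants $c,C>0$ in estimates may change from line to line.

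\section{Kernel functions and marginal distributions}
\label{sec2}

\subsection{Kernel functions}
An exponential polynomial is a function $G(s)=\sum_{\lambda\in\sigma(G)}P_\lambda(s)e^{\lambda s}$, where $\sigma(G)\subset\C$ is finite and the $P_\lambda$ are non-zero complex polynomials. This representation is unique. The elements of $\sigma(G)$ are the exponents of $G$, and $\sum_\lambda(1+\deg P_\lambda)$ is its order.

\begin{Definition}
A \emph{kernel} is a non-zero exponential polynomial that is real on $\R$ and whose exponents have negative real parts. An exponential polynomial with non-zero exponents is \emph{commensurable} if all $P_\lambda$ are constant and all quotients of exponents are rational.
\end{Definition}

A kernel is commensurable exactly if it is a polynomial in $e^{-\tau s}$ for some $\tau>0$. So one non-real exponent, one multiple exponent or one irrational quotient excludes commensurability.

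Fix integers $p\geq2$ and $0\leq q<p$. Let $\Xi_0$ be the set of coefficient vectors $\theta$ of pairs of real polynomials
\begin{gather*}
a(z)=z^p+a_1z^{p-1}+\ldots+a_p,\qquad b(z)=b_0+\ldots+b_{p-1}z^{p-1}\neq0,
\end{gather*}
where all zeros of $a$ have negative real part. Let $A_\theta$ be the companion matrix of $a$, $B_\theta=(b_0,\ldots,b_{p-1})^\top$ and $e_p=(0,\ldots,0,1)^\top$. Then $g_\theta(s)=B_\theta^\top e^{A_\theta s}e_p$ has Laplace transform $b/a$, and every kernel of order at most $p$ arises in this way. The CARMA$(p,q)$ parameters are
\begin{gather*}
\Xi=\{\theta\in\Xi_0:\deg b=q,\ b_q>0\},
\end{gather*}
regarded as an open subset of $\R^{p+q+1}$. For $\theta\in\Xi$ the first non-vanishing derivative of $g_\theta$ at $0$ is $g_\theta^{(p-q-1)}(0)=b_q$.

\begin{Definition}
A parameter $\theta\in\Xi$ is \emph{non-resonant} if $g_\theta$ has $p$ exponents that are linearly independent over $\Q$.
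\end{Definition}

Almost every $\theta$ is non-resonant. In that case $a$ and $b$ are coprime and $g_\theta$ is not commensurable.

\subsection{Marginal distributions}
Let $\mu(g,L)$ be the law of $\int_0^\infty g(s)L(ds)$, that is, the marginal law of \eqref{eq:frozen} with kernel $g$. Its characteristic exponent is $x\mapsto\int_0^\infty\Psi_L(xg(s))ds$, see \cite{RR}. Hence its Gaussian variance is $\Sigma\int_0^\infty g^2ds$, its L\'evy measure $\Pi$ is the image of $ds\,\nu(dx)$ under $(s,x)\mapsto g(s)x$, and its cumulants, when they exist, are $\cum_j(L)\int_0^\infty g^jds$. Put
\begin{gather*}
M_g(z)=\int_0^\infty|g(s)|^zds\quad(\re z>0),\qquad M_\nu(z)=\int_\R|x|^z\nu(dx)\quad(\re z=2).
\end{gather*}
Then $M_g$ is holomorphic, $M_\nu$ is continuous, and
\begin{gather}\label{eq:mellin}
M_\Pi(z)=M_\nu(z)M_g(z),\qquad \re z=2.
\end{gather}
If $\nu\neq0$, then $M_\nu$ does not vanish near $z=2$.

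We call $g$ and $h$ \emph{equimeasurable} if $\Leb\{s\geq0:g(s)\in E\}=\Leb\{s\geq0:h(s)\in E\}$ for all Borel sets $E\subset\R\setminus\{0\}$. Equimeasurable kernels have the same marginal for every $L$. Since $t\mapsto M_g(2+it)$ is the Fourier transform of the image of $g^2ds$ under $\log|g|$, we have $M_g=M_h$ if and only if $|g|$ and $|h|$ are equimeasurable.

We abbreviate $M_\theta=M_{g_\theta}$. A dot denotes the derivative with respect to $\theta$ in a given direction $\dot\theta$, so that
\begin{gather*}
\dot M_\theta(z)=z\int_0^\infty|g_\theta|^z\,\frac{\dot g_\theta}{g_\theta}\,ds,\qquad\re z>1.
\end{gather*}
The next lemma reduces identities between these functions to finitely many cumulants.

\begin{Lemma}\label{lem:finite}
There is an integer $d=d(p)\geq2$ with the following property. For all parameters in $\Xi_0$ and all directions, each of the equations
\begin{gather*}
M_{\theta_1}M_{\vartheta_2}=M_{\vartheta_1}M_{\theta_2},\qquad \dot M_{\theta_1}M_{\theta_2}=\dot M_{\theta_2}M_{\theta_1}
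\end{gather*}
holds identically as soon as it holds at $z=2,4,\ldots,2d$. In particular, this applies to $M_\theta=M_\vartheta$ and to $\dot M_\theta=0$.
\end{Lemma}
\begin{proof}
We have $M_\theta(2k)=-(B_\theta^{\otimes2k})^\top(A_\theta\oplus\cdots\oplus A_\theta)^{-1}e_p^{\otimes2k}$, where $\oplus$ is the Kronecker sum. This is a rational function of $\theta$ whose denominator has no zero in $\Xi_0$. So at $z=2k$ each equation is polynomial in the parameters and directions. By Hilbert's basis theorem, finitely many $k$ imply all $k\in\N$. On $\re z\geq2$ the difference of the two sides is holomorphic and bounded by $C|z|K^{\re z}$ for some $K>0$. After division by $zK^z$ it is bounded and vanishes at all even integers. These zeros violate the Blaschke condition, so the difference vanishes. For the last claim take $\theta_2=\vartheta_2$, respectively $\dot\theta_2=0$.
\end{proof}

\section{Identification for a known driving process}
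\label{sec3}

\subsection{One marginal determines the kernel}

\begin{Theorem}\label{thm:known}
Let $L$ be non-Gaussian, let $g$ be a kernel that is not commensurable, and let $h$ be a kernel of arbitrary order. If $\mu(g,L)=\mu(h,L)$, then $h=g$ or $h=-g$.
\end{Theorem}

The second alternative occurs only if $\mu(g,L)$ is symmetric. The hypothesis on $g$ cannot be omitted.

\begin{Example}\label{ex:beta}\normalfont
For positive integers $j\neq l$ consider the CAR$(l+1)$ kernel $g_{j,l}(s)=e^{-s}(1-e^{-s/j})^l$. The substitution $x=e^{-s/j}$ gives
\begin{gather*}
M_{g_{j,l}}(z)=\frac{\Gamma(jz+1)\Gamma(lz+1)}{z\,\Gamma((j+l)z+1)},
\end{gather*}
which is symmetric in $j$ and $l$. As the kernels are non-negative on $[0,\infty)$, we get $\mu(g_{j,l},L)=\mu(g_{l,j},L)$ for every $L$. The smallest pair is $e^{-s}-e^{-3s/2}$ and $e^{-s}-2e^{-2s}+e^{-3s}$.
\end{Example}

\begin{Corollary}\label{cor:finite}
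For each $p$ there is a finite set $E_p\subset\Q$ with the following property. If $L$ is non-Gaussian and $g,h$ are kernels of order at most $p$ with $\mu(g,L)=\mu(h,L)$ and $h\neq\pm g$, then $g$ is commensurable and all quotients of its exponents lie in $E_p$.
\end{Corollary}

\subsection{Linear relations between inverse branches}
We use the following theorem of Ax \cite[Theorem 3]{Ax}. Let $F\supset\C$ be a field and $\Delta$ a set of derivations of $F$ whose common kernel is $\C$. Let $w_l,z_l\in F\setminus\{0\}$, $l=1,\ldots,m$, satisfy $\partial z_l=z_l\,\partial w_l$ for all $\partial\in\Delta$, and let the $w_l$ be linearly independent over $\Q$ modulo $\C$. Then
\begin{gather}\label{eq:ax}
\operatorname{trdeg}_\C\C(w_1,\ldots,w_m,z_1,\ldots,z_m)\geq m+\operatorname{rank}(\partial w_l)_{\partial\in\Delta,\,l\leq m}.
\end{gather}

Throughout this subsection $G_1,\ldots,G_n$ are exponential polynomials with non-zero exponents, and $s_1,\ldots,s_n$ are germs of holomorphic functions at a point $y_0$ such that
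\begin{gather*}
G_i(s_i(y))=y.
\end{gather*}
We call $s_i$ an inverse branch of $G_i$ and write $[s_i]$ for its class modulo constants. Let $F$ be the field generated over $\C$ by all $s_i$ and all $e^{\lambda s_i}$, $\lambda\in\sigma(G_i)$. It contains $y$. It is stable under $d/dy$, because $s_i'=1/G_i'(s_i)$.

For a $\Q$-linear map $\varphi:\C\to\C$ define
\begin{gather*}
\Big(\sum_\lambda P_\lambda(s)e^{\lambda s}\Big)^{\varphi}=\sum_\lambda\varphi(\lambda)P_\lambda(s)e^{\lambda s}.
\end{gather*}
This is a derivation of the ring of exponential polynomials that commutes with $d/ds$. We extend it to quotients.

\begin{Lemma}\label{lem:der}
Let $\chi$ be a $\Q$-linear map from the complex span of $[s_1],\ldots,[s_n]$ to $\C$. Put $\varphi_i(\lambda)=\chi(\lambda[s_i])$ and $\rho_i=G_i^{\varphi_i}/G_i'$. There is a derivation $\partial$ of $F$ over $\C$ such that
\begin{gather}\label{eq:der}
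\partial s_i=-\rho_i(s_i),\qquad\partial\big(f(s_i)\big)=(f^{\varphi_i}-\rho_if')(s_i)
\end{gather}
for all $i$ and every quotient $f$ of two exponential polynomials with exponents in $\sigma(G_i)$.
\end{Lemma}
\begin{proof}
Among the germs $\lambda s_i$, $\lambda\in\sigma(G_i)$, choose $w_1,\ldots,w_m$ whose classes form a basis of the $\Q$-span of all their classes, and set $z_l=e^{w_l}$. Then $F$ is algebraic over $\C(w,z)$. The derivations of $F$ over $\C$ form an $F$-vector space of dimension $t=\operatorname{trdeg}_\C F$. Consider on it the $F$-linear map
\begin{gather*}
T:\partial\mapsto(\partial z_l/z_l-\partial w_l)_{l\leq m}\in F^m.
\end{gather*}
Its kernel $\Delta$ contains $d/dy$, so the common kernel of the elements of $\Delta$ is $\C$. An element of $\Delta$ is determined by its values on the $w_l$. Thus \eqref{eq:ax} reads $t\geq m+\dim\Delta$, and $T$ is onto.

Choose $\partial$ with $T\partial=(\chi[w_l])_l$. Adding a multiple of $d/dy$, we may assume $\partial y=0$. By $\Q$-linearity, $\partial e^{\lambda s_i}=(\lambda\,\partial s_i+\varphi_i(\lambda))e^{\lambda s_i}$ for all $i$ and $\lambda\in\sigma(G_i)$. Hence $\partial(f(s_i))=f'(s_i)\partial s_i+f^{\varphi_i}(s_i)$. Applied to $G_i(s_i)=y$, this gives $\partial s_i=-\rho_i(s_i)$, and \eqref{eq:der} follows.
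\end{proof}

\begin{Lemma}\label{lem:relation}
Suppose that $G_1$ is not commensurable and that $[s_1]$ lies in the complex span of $[s_2],\ldots,[s_n]$. Then $[s_1]$ is a multiple of a single $[s_i]$, $i\geq2$.
\end{Lemma}
\begin{proof}
Pass to a minimal subfamily whose span contains $[s_1]$, and assume that still $n\geq3$. Then $\sum_ic_i[s_i]=0$ with all $c_i\neq0$, and any $n-1$ of the classes are linearly independent. Replacing $s_i$ by $c_is_i$ and $G_i$ by $G_i(\cdot/c_i)$, we may assume that $s_1+\ldots+s_n$ is constant.

Fix a $\Q$-linear map $\varphi$ and write $G=G_1$, $\rho=G^\varphi/G'$ and $\tilde\rho=G_n^\varphi/G_n'$. First apply Lemma \ref{lem:der} with $\chi(\sum_{i\neq n}x_i[s_i])=\varphi(x_1)$. Then $\varphi_1=\varphi$, $\varphi_n=-\varphi$, and all other $\varphi_i$ vanish. From $\sum_i\partial s_i=0$ we obtain
\begin{gather*}
\rho(s_1)=\tilde\rho(s_n).
\end{gather*}
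Next apply Lemma \ref{lem:der} with $\chi(\sum_{i\neq2}x_i[s_i])=\varphi(x_1)$. Now $\varphi_1=\varphi$ and, since $n\neq2$, $\varphi_n=0$. The new derivation annihilates $\tilde\rho(s_n)$, hence also $\rho(s_1)$. By \eqref{eq:der}, $\rho^\varphi=\rho\rho'$, that is,
\begin{gather}\label{eq:flat}
G^{\varphi\varphi}(G')^2-2G^\varphi G'(G')^\varphi+(G^\varphi)^2G''=0.
\end{gather}

Write $G=\sum_\lambda P_\lambda e^{\lambda s}$ and define the entire function $H(s,x)=\sum_\lambda P_\lambda(s)e^{\lambda s+\varphi(\lambda)x}$. The assignment $G\mapsto H$ is a ring homomorphism that turns $d/ds$ and $(\cdot)^\varphi$ into the two partial derivatives. So \eqref{eq:flat} becomes $H_{xx}H_s^2-2H_xH_sH_{sx}+H_x^2H_{ss}=0$. This says that the level curves $s=s(x)$ of $H$ satisfy $s''=0$. By the identity theorem,
\begin{gather*}
H(s-\rho(s)x,x)=G(s)\qquad\text{for all }x\in\C\text{ and all }s\text{ with }G'(s)\neq0.
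\end{gather*}
If $\rho$ were not constant, there would be two such points $s$ with different values of both $\rho$ and $G$. The corresponding lines in $\C^2$ would meet, and $H$ would take two values at the intersection. Hence $G^\varphi=cG'$ for a constant $c$ depending on $\varphi$, that is,
\begin{gather*}
\varphi(\lambda)P_\lambda=c\,(\lambda P_\lambda+P_\lambda'),\qquad\lambda\in\sigma(G).
\end{gather*}
Fix $\lambda_1\in\sigma(G)$ and choose $\varphi(\lambda_1)=1$. Then $c\neq0$. The leading coefficients give $\varphi(\lambda)=c\lambda$, and therefore $P_\lambda'=0$, for all $\lambda\in\sigma(G)$. If some quotient $\lambda/\lambda_1$ were not rational, we could also require $\varphi(\lambda)=0$, which is impossible. So $G$ is commensurable, a contradiction.
\end{proof}

\subsection{Rigidity of kernels}

\begin{Proposition}\label{prop:rigid}
Let $g$ and $h$ be kernels, where $g$ is not commensurable.
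\begin{enumerate}
\item If $g$ and $h$ are equimeasurable, then $h=g$.
\item The kernel $g^2$ is not commensurable, and $M_g=M_h$ implies $h=\pm g$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(a) Choose a value $y_0\neq0$ of $g$ on $(0,\infty)$ that differs from $g(0)$, $h(0)$ and the countably many real critical values of $g$ and $h$. Both kernels tend to zero. So for real $y$ near $y_0$ the solutions in $[0,\infty)$ of $g(s)=y$ and of $h(t)=y$ are given by finitely many real analytic inverse branches $s_i$ and $t_j$. The densities of the two image measures agree:
\begin{gather}\label{eq:dens}
\sum_i|s_i'(y)|=\sum_j|t_j'(y)|.
\end{gather}
Suppose that no $[t_j]$ is a multiple of $[s_1]$. The terms in \eqref{eq:dens} whose classes are multiples of $[s_1]$ then all stand on the left, and they add up to a non-zero multiple of $s_1'$. Thus $[s_1]$ lies in the span of the classes that are not multiples of it. This contradicts Lemma \ref{lem:relation}.

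Hence $t_j=\kappa s_1+\tau$ for some $j$ and real $\kappa\neq0$, $\tau$, and so $g(s)=h(\kappa s+\tau)$ for all $s$. As $\sigma(g)=\kappa\sigma(h)$, we have $\kappa>0$. Let $\ell(y)=\Leb\{t\geq0:|h(t)|>y\}$. The zeros of $h$ are isolated, so $\ell(y)\to\infty$ as $y\downarrow0$. Equimeasurability gives
\begin{gather*}
\kappa\,\ell(y)=\Leb\{t\geq\tau:|h(t)|>y\}=\ell(y)-\tau+o(1).
\end{gather*}
Therefore $\kappa=1$ and $\tau=0$.

(b) If $g^2$ is a polynomial in $e^{-\tau s}$, then $g(s+2\pi i/\tau)=\pm g(s)$. So $g$ has period $4\pi i/\tau$, which forces constant coefficients and exponents in $\frac\tau2\Z$. This proves the first claim. If $M_g=M_h$, then $g^2$ and $h^2$ are equimeasurable, and (a) gives $g^2=h^2$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:known}.}
By \eqref{eq:mellin}, $M_g$ and $M_h$ agree on a segment of the line $\re z=2$, hence everywhere. Proposition \ref{prop:rigid}(b) applies.\qed

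\medskip
\noindent\textit{Proof of Corollary \ref{cor:finite}.}
Only the finiteness remains. For $m\leq p$ consider all $g=\sum_{j\leq m}c_je^{\lambda_js}$, with real $c_j\neq0$ and distinct $\lambda_j<0$, and all $\vartheta\in\Xi_0$ such that $g_\vartheta\neq\pm g$ and $M_\vartheta(2k)=M_g(2k)$ for $k\leq d$. These conditions are semialgebraic in $(c,\lambda,\vartheta)$. By the Tarski--Seidenberg theorem the values of $\lambda_i/\lambda_j$ form a semialgebraic subset of $\R$. By Lemma \ref{lem:finite} and Proposition \ref{prop:rigid} this set is contained in $\Q$, so it is finite.\qed

\medskip
The same method gives the infinitesimal statement.

\begin{Proposition}\label{prop:inf}
Let $\theta\in\Xi$ be non-resonant and $\dot\theta\in\R^{p+q+1}$. If $\dot M_\theta=0$, then $\dot\theta=0$.
\end{Proposition}
\begin{proof}
Write $g=g_\theta$, $G=g^2$ and $f=\dot G/G'=\dot g/g'$. The exponents of $G$ are all sums of two exponents of $g$, and they include those of $\dot G$. By assumption $\int_0^\infty G^{k-1}\dot G\,ds=0$ for all $k\in\N$. So the image of $\dot G\,ds$ under $G$, a finite signed measure with compact support, is zero. Choose $y_0$ and the real inverse branches $s_1,\ldots,s_n$ of $G$ as in the previous proof. The density of the image measure near $y_0$ is
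\begin{gather}\label{eq:signed}
\sum_i\sgn(s_i')\,f(s_i)=0.
\end{gather}
If $s_i=\kappa s_1+\tau$, then $G(\kappa s+\tau)=G(s)$ with real $\kappa$ and $\tau$. Comparing exponents gives $\kappa=1$, and since $G$ decays, $\tau=0$ and $i=1$. By Lemma \ref{lem:relation}, $[s_1]$ is therefore not in the span of the other classes.

By non-resonance there is a $\Q$-linear $\varphi$ that equals $1$ on $\sigma(g)$. Then $G^\varphi=2G$ and $f^\varphi=0$. Use Lemma \ref{lem:der} with $\varphi_1=\varphi$ and $\varphi_i=0$ for $i\geq2$, and apply the derivation to \eqref{eq:signed}. This yields $(2G/G')f'=0$. Hence $\dot g=cg'$ for a constant $c$.

If $q=p-1$, then $0=\int_0^\infty\dot G\,ds=-c\,b_q^2$. If $q<p-1$, then $0=\dot g^{(p-q-2)}(0)=c\,b_q$. In both cases $\dot g=0$. Laplace transforms give $\dot b\,a=b\,\dot a$. Since $a$ and $b$ are coprime and $\deg\dot a<p$, we get $\dot a=\dot b=0$.
\end{proof}

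\section{Identification for an unknown driving process}
\label{sec4}

\subsection{Time variation separates the kernel from the noise}
If $L$ is unknown, one marginal cannot identify the kernel. Indeed, take any kernels $g,h$ and a L\'evy process $L_0$, and let $L(1)\sim\mu(h,L_0)$ and $\tilde L(1)\sim\mu(g,L_0)$. Then
\begin{gather}\label{eq:confound}
\mu(g,L)=\mu(h,\tilde L),
\end{gather}
because both laws have the exponent $x\mapsto\int_0^\infty\int_0^\infty\Psi_{L_0}(xg(s)h(t))\,ds\,dt$. Moreover, no marginal changes if $g$ and $L$ are replaced by $c\,g(\kappa\,\cdot)$ and $c^{-1}L(\kappa\,\cdot)$ with $c,\kappa>0$. We show that time variation removes every ambiguity except this choice of units.

\begin{Definition}
A kernel is of \emph{type R} if only one exponent $\lambda_1$ has maximal real part and $P_{\lambda_1}$ is constant. It is of \emph{type C} if exactly two exponents $\lambda_1,\bar\lambda_1$, $\im\lambda_1>0$, have maximal real part and $P_{\lambda_1}$ is constant.
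\end{Definition}

If $\theta$ is non-resonant, two exponents of $g_\theta$ with equal real parts are conjugate, so $g_\theta$ has one of these types. For type R let $\lambda_2$ be the exponent with the next largest real part and $\im\lambda_2\geq0$. Put
\begin{gather*}
\zeta(\theta)=1-\frac{\lambda_2}{\lambda_1}\quad\text{(type R)},\qquad\zeta(\theta)=\frac{2i\im\lambda_1}{|\re\lambda_1|}\quad\text{(type C)}.
\end{gather*}
In both cases $\zeta(\theta)\notin\Q$ encodes the ratio of the two slowest eigenvalues.

\begin{Assumption}\label{ass:V}
The family $\theta(u)\in\Xi$, $u\in J$, has kernels of one type, and the set $\{\zeta(\theta(u)):u\in J,\ \theta(u)\text{ non-resonant}\}$ is uncountable.
\end{Assumption}

\begin{Theorem}\label{thm:unknown}
Let $\theta(u)\in\Xi$, $u\in I$, and write $g_u=g_{\theta(u)}$. Let $h_u$, $u\in I$, be kernels of order at most $p$ whose first non-vanishing derivative at $0$ is positive. Assume that Assumption \ref{ass:V} holds on a subset $J\subset I$, and that for $u\in J$ the kernels $h_u$ have the same type as $g_u$. Let $L$ be non-Gaussian and let $\tilde L$ be a L\'evy process with
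\begin{gather*}
\mu(g_u,L)=\mu(h_u,\tilde L)\qquad\text{for all }u\in I.
\end{gather*}
Then there are constants $c,\kappa>0$ such that $\tilde L$ has the law of $c^{-1}L(\kappa\,\cdot)$ and $h_u=c\,g_u(\kappa\,\cdot)$ for every $u\in I$ for which $g_u$ is not commensurable.
\end{Theorem}

\begin{Remark}\normalfont
(a) For a continuous curve of CAR(2) models of one type on an interval, Assumption \ref{ass:V} just says that the ratio of the eigenvalues is not constant. This cannot be dropped. If the ratio is constant, all $g_u$ are rescalings of one kernel $g$, and \eqref{eq:confound} holds for all these rescalings simultaneously.

(b) For general $p$, suppose that $\theta(\cdot)$ is real analytic, non-resonant at one time, and that $\zeta$ is not constant near that time. Then the assumption holds on a small interval around it, since each integer relation between the exponents holds at only countably many times there.

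(c) If both families are continuous and the commensurable times contain no interval, the conclusion extends to all $u$ by continuity.
\end{Remark}

\subsection{Moving poles}

\begin{Lemma}\label{lem:poles}
\begin{enumerate}
\item Let $g(s)=c_1e^{\lambda_1s}\big(1+\sum_{j=2}^mQ_j(s)e^{\gamma_j\lambda_1s}\big)$ be of type R, so that $\gamma_j=\lambda_j/\lambda_1-1$ has positive real part. Then $M_g$ extends meromorphically to $\C$, and its poles outside $\Q$ are of the form $-n\cdot\gamma$ with $n\in\N_0^{m-1}$. If the $Q_j$ are constant and the $\gamma_j$ are linearly independent over $\Q$, then every $z=-n\cdot\gamma\notin\Q$ is a simple pole with residue
\begin{gather*}
\frac{|c_1|^z}{|\lambda_1|}\,z(z-1)\cdots(z-|n|+1)\prod_j\frac{Q_j^{n_j}}{n_j!},\qquad|n|=\sum_jn_j.
\end{gather*}
\item Let $g(s)=e^{-\alpha s}(r\cos(\omega s+\phi)+w(s))$ be of type C, with $\alpha,r,\omega>0$ and $w$ exponentially small, and put $\zeta=2i\omega/\alpha$. Then $M_g$ extends meromorphically to a half-plane $\re z>-\varepsilon$. Its non-zero poles on the imaginary axis are the points $k\zeta$, $k\in\Z\setminus\{0\}$. They are simple, with residues
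\begin{gather*}
\frac{(r^\zeta e^{2i\phi})^k}{\alpha}\cdot\frac{2^{-k\zeta}\,\Gamma(k\zeta+1)}{\Gamma(k\zeta/2+k+1)\,\Gamma(k\zeta/2-k+1)}.
\end{gather*}
\item Let $\theta$ be non-resonant and $\zeta=\zeta(\theta)$. For $k\in\N$ the residue of $M_\theta$ at $k\zeta$ has the form
\begin{gather}\label{eq:res}
C_k(\zeta)\,\xi\,\eta^k\neq0,
\end{gather}
where the function $C_k$ depends only on the type, and $\xi,\eta$ are smooth in $\theta$. The function $\dot M_\theta$ extends meromorphically to $\C$ for type R and to a half-plane $\re z>-\varepsilon$ for type C. If $\dot\zeta\neq0$, it has a double pole at $k\zeta$. If $\dot\zeta=0$, then $(\dot M_\theta/M_\theta)(k\zeta)=\dot\xi/\xi+k\dot\eta/\eta$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For $s_0<\infty$ and real analytic $f$, the integral $\int_0^{s_0}|g|^z(f/g)\,ds$ extends meromorphically to $\C$ with poles only in $\Q$. Indeed, on either side of a zero of $g$ of order $l$, the integrand is $t^{lz-l}$ times an analytic function of $(t,z)$, where $t$ is the distance to the zero, and one integrates its Taylor expansion in $t$. It remains to treat the integral over $[s_0,\infty)$ for large $s_0$.

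(a) Write $g=c_1e^{\lambda_1s}(1+w)$ with $|w|\leq1/2$ on $[s_0,\infty)$, and expand $(1+w)^z$ binomially up to order $l$. The remainder is $\mathcal O(|w|^{l+1})$, locally uniformly in $z$. Its integral is holomorphic in a half-plane that exhausts $\C$ as $l\to\infty$. Each of the finitely many other terms is an entire function of $z$ times an integral of $s^je^{\lambda_1(z+n\cdot\gamma)s}$, whose only pole is $-n\cdot\gamma$. For $j=0$ the residue of this integral is $1/|\lambda_1|$. Under the additional assumption, distinct $n$ give distinct poles, and the multinomial theorem gives the formula.

(b) Let $f=e^{\alpha s}g$ and write $f-if'/\omega=\varrho(s)e^{i\psi(s)}$ for large $s$. Then $f=\varrho\cos\psi$, and $\varrho(s)-r$ and $\psi(s)-\omega s-\phi$ are exponentially small together with their derivatives. Choose $s_0$ large with $\psi_0=\psi(s_0)\in\pi\Z$, and take $\psi$ as the variable of integration. The integral over $[s_0,\infty)$ becomes
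\begin{gather*}
\frac{r^ze^{\alpha z\phi/\omega}}{\omega}\int_{\psi_0}^\infty|\cos\psi|^ze^{-\alpha z\psi/\omega}\big(1+\mathcal O(e^{-c\psi})\big)d\psi,
\end{gather*}
locally uniformly in $z$. The error term contributes a holomorphic function on some half-plane $\re z>-\varepsilon$. The main part of the last integral equals
\begin{gather*}
\frac{1}{1-e^{-\pi\alpha z/\omega}}\int_{\psi_0}^{\psi_0+\pi}|\cos\psi|^ze^{-\alpha z\psi/\omega}d\psi.
\end{gather*}
The denominator has simple zeros exactly at the points $k\zeta$. The residues follow from Cauchy's formula
\begin{gather*}
\frac1\pi\int_0^\pi|\cos\psi|^ze^{-2ik\psi}d\psi=\frac{2^{-z}\Gamma(z+1)}{\Gamma(z/2+k+1)\Gamma(z/2-k+1)},\qquad\re z>-1,
\end{gather*}
whose right-hand side does not vanish for purely imaginary $z\neq0$.

(c) For type C, \eqref{eq:res} is contained in (b). For type R it follows from (a), with $C_k(\zeta)=\binom{k\zeta}{k}$, $\xi=1/|\lambda_1|$ and $\eta=|c_1|^\zeta Q_2$. Near $\theta$ the exponents are simple, so they and their coefficients are smooth in the parameter. We can therefore differentiate the decompositions above, keeping $s_0$ fixed in (a) and $\psi_0$ fixed in (b). The integral over $[0,s_0]$ produces $z\int_0^{s_0}|g|^z(\dot g/g)\,ds$ and, in (b), an entire boundary term. Both are holomorphic at $k\zeta\notin\Q$. In the remainder integrals, differentiation introduces only polynomial factors, so they stay holomorphic on the same half-planes. Exactly one explicit term has a pole at $k\zeta$. It has the form $T(\theta,z)/(z-k\zeta(\theta))$, where $T$ is smooth in $\theta$ and holomorphic in $z$, and $T(\theta,k\zeta(\theta))$ is given by \eqref{eq:res}. Differentiating this term proves the claims.
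\end{proof}

\begin{Proposition}\label{prop:blind}
Let Assumption \ref{ass:V} hold.
\begin{enumerate}
\item Let $h_u$, $u\in J$, be kernels of order at most $p$ and of the same type as $g_{\theta(u)}$. If $R=M_{\theta(u)}/M_{h_u}$ does not depend on $u\in J$, then $R(z)=\kappa c^{-z}$ for some $c,\kappa>0$.
\item For each non-resonant time $u\in J$ let a direction $\dot\theta(u)$ be given. If $S=\dot M_{\theta(u)}/M_{\theta(u)}$ does not depend on $u$, then $S$ is an affine function of $z$.
\end{enumerate}
\end{Proposition}
\begin{proof}
We first note that a meromorphic germ $S$ at $0$ with
\begin{gather}\label{eq:fe}
S(z)+S(3z)=2S(2z)
\end{gather}
is affine. Indeed, its Laurent coefficients satisfy $(1+3^j-2^{j+1})S_j=0$, and the factor vanishes only for $j=0,1$.

(a) By Lemma \ref{lem:poles}, $R$ is meromorphic on $\C$ or on a half-plane $\re z>-\varepsilon$. Let $V$ be the $\Q$-span of $1$ and of the zeros and poles of $R$. It is countable. Fix a non-resonant time $u$ with $\zeta=\zeta(\theta(u))\notin V$, and write $g=g_{\theta(u)}$ and $h=h_u$. Outside $V$ the functions $M_g$ and $M_h$ have the same poles, where both are defined. We claim that the residues of $M_h$ at $k\zeta$ also have the form \eqref{eq:res}, with the same $C_k(\zeta)$. Quantities that belong to $h$ carry a tilde.

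For type C, $\zeta$ is a pole of $M_h$, so $\zeta\in\N\tilde\zeta$. In particular $\tilde\zeta\notin V$. Thus $\tilde\zeta$ is a pole of $M_g$, and $\tilde\zeta\in\N\zeta$. Hence $\tilde\zeta=\zeta$, and the claim follows.

For type R we have $\gamma_2=-\zeta\notin V$. For each $j$, at least one of the poles $-\gamma_j$ and $-\gamma_j-\gamma_2$ of $M_g$ therefore lies outside $V$, and so is a pole of $M_h$. The same holds for $-\gamma_2$. It follows that the $\Q$-span of the $\tilde\gamma_l$ contains the $p-1$ independent numbers $\gamma_2,\ldots,\gamma_p$. As $h$ has order at most $p$, it has exactly $p$ exponents, its coefficients are constant, and the $\tilde\gamma_l$ are independent over $\Q$. Write $\gamma_2=\tilde n\cdot\tilde\gamma$ with non-negative integers $\tilde n_l$. There is an $l$ with $\tilde n_l\geq1$ and $\tilde\gamma_l\notin V$. Then $-\tilde\gamma_l$ is a pole of $M_h$, hence of $M_g$, and so $\re\tilde\gamma_l\geq\re\gamma_2$. Since all $\tilde\gamma_j$ have positive real part, this forces $\gamma_2=\tilde\gamma_l$. Lemma \ref{lem:poles}(a) gives the claim.

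Taking quotients of residues, we find $R(k\zeta)=(\xi/\tilde\xi)(\eta/\tilde\eta)^k$ for $k\in\N$. In particular
\begin{gather*}
R(\zeta)R(3\zeta)=R(2\zeta)^2.
\end{gather*}
This holds for uncountably many $\zeta$, hence identically. So $zR'(z)/R(z)$ satisfies \eqref{eq:fe}, and $R(z)=c_0z^me^{c_1z}$ with $m\in\Z$. The last display gives $3^m=4^m$, so $m=0$. Since $R>0$ on $(0,\infty)$, the assertion follows.

(b) By Lemma \ref{lem:poles}(c), $S$ is meromorphic on a domain of the same kind. Take a non-resonant time for which $\zeta$ is not in the $\Q$-span of the poles of $S$. Then $\dot M=SM$ has at most a simple pole at $k\zeta$. So $\dot\zeta=0$ and $S(k\zeta)=\dot\xi/\xi+k\dot\eta/\eta$. Thus \eqref{eq:fe} holds at uncountably many points, hence identically.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:unknown}.}
By \eqref{eq:mellin}, $M_\nu M_{g_u}=M_{\tilde\nu}M_{h_u}$ on $\re z=2$. On a segment around $z=2$ the quotient $M_{g_u}/M_{h_u}$ therefore equals $M_{\tilde\nu}/M_\nu$. By the identity theorem it does not depend on $u\in I$, and by Proposition \ref{prop:blind}(a) it equals $\kappa c^{-z}$. Thus $h_u$ and $c\,g_u(\kappa\,\cdot)$ have the same function $M$. Proposition \ref{prop:rigid}(b) and the sign convention give $h_u=c\,g_u(\kappa\,\cdot)$ whenever $g_u$ is not commensurable.

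Fix such a time and write $g=g_u$. Then $\mu(g,L)=\mu(g,L^*)$ for $L^*=c\tilde L(\cdot/\kappa)$. So the Gaussian variances of $L$ and $L^*$ agree. Let $M^-$ be defined like $M$, with $\sgn(x)|x|^z$ in place of $|x|^z$. Then \eqref{eq:mellin} also holds for $M^-$. The holomorphic function $M_g^-$ is not identically zero, since otherwise $g$ and $-g$ would be equimeasurable, contrary to Proposition \ref{prop:rigid}(a). Dividing by $M_g$ and $M_g^-$ off their isolated zeros, and using continuity, we get $M_\nu=M_{\nu^*}$ and $M^-_\nu=M^-_{\nu^*}$ on $\re z=2$. Fourier uniqueness on each half-axis gives $\nu=\nu^*$. Both processes are centered, so they have the same law.\qed

\section{Estimation from sparse observations}
\label{sec5}

\subsection{The model and the estimator}
Fix a compact set $\Theta\subset\Xi$ and constants $\beta\geq1$ and $\Lambda,k_4>0$. Let $\mathcal H_\Lambda$ be the set of curves $\theta:\R\to\Theta$ whose derivatives of orders $1,\ldots,\lceil\beta\rceil-1$ are bounded by $\Lambda$ and whose derivative of order $\lceil\beta\rceil-1$ is H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $\Lambda$. The time-varying CARMA$(p,q)$ process of \cite{BSS,SS} is
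\begin{gather*}
Y_N(t)=\int_{-\infty}^{Nt}g_{N,t}(Nt-s)L(ds),\qquad g_{N,t}(s)=B_{\theta(t)}^\top U_N(Nt,Nt-s)e_p,
\end{gather*}
where $U_N$ is the transition matrix of $x'(s)=A_{\theta(s/N)}x(s)$.

With $d$ from Lemma \ref{lem:finite}, let $\mathcal L$ be the set of L\'evy processes with
\begin{gather*}
\cum_2(L)=1,\qquad\cum_4(L)=k_4,\qquad E[L(1)^{4d}]\leq\Lambda.
\end{gather*}
The first two conditions only fix the units $c$ and $\kappa$ of Theorem \ref{thm:unknown}. Every non-Gaussian process with a fourth moment satisfies them after exactly one such rescaling.

\begin{Assumption}\label{ass:obs}
We observe $Y_N$ at the times $\tau_i^N=i\delta_N\in[0,1]$, where $\delta_N\to0$ and $\inf_NN\delta_N>0$.
\end{Assumption}

This covers (O1) and (O2), with no upper bound on $N\delta_N$. Define
\begin{gather*}
\Phi(\vartheta)=(\log M_\vartheta(2k))_{k\leq d},\qquad\alpha(L)=(\log\cum_{2k}(L))_{k\leq d},\qquad\psi(u)=\alpha(L)+\Phi(\theta(u)).
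\end{gather*}
Then $\psi(u)$ is the vector of logarithms of the even cumulants of $\mu(g_{\theta(u)},L)$. Jensen's inequality for the probability measure with an atom $\Sigma$ at $0$ and equal to $x^2\nu(dx)$ elsewhere gives $\cum_{2k}(L)\geq k_4^{k-1}$. So there is a $D$ such that $\alpha(L)$ and $\psi(u)$ always lie in $[-D,D]^d$.

Let $K$ be a Lipschitz localizing kernel with support in $[-1,1]$, $\int K=1$ and $\int x^jK(x)dx=0$ for $1\leq j<\beta$. Put $b_N=\delta_N^{1/(2\beta+1)}$ and
\begin{gather*}
\hat m_j(u)=\frac{\delta_N}{b_N}\sum_iK\Big(\frac{\tau_i^N-u}{b_N}\Big)Y_N(\tau_i^N)^j,\qquad j=1,\ldots,2d.
\end{gather*}
Convert these moments into even cumulants, project each onto $[e^{-D},e^D]$, take logarithms, and call the result $\hat\psi(u)$.

If $L$ is known, put $\hat\alpha=\alpha(L)$. If $L$ is unknown, fix a compact interval $J\subset(0,1)$ and a compact set $\Theta_1\subset\Theta$ whose kernels have one type, and let $\hat\alpha$ minimize
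\begin{gather}\label{eq:contrast}
\hat Q(\alpha)=\Big(\int_J\dist\big(\hat\psi(u)-\alpha,\Phi(\Theta_1)\big)^2du\Big)^{1/2}
\end{gather}
over all $\alpha\in[-D,D]^d$ with $\alpha_1=0$ and $\alpha_2=\log k_4$. In both cases $\hat\theta_N(u)$ minimizes $\lVert\hat\psi(u)-\hat\alpha-\Phi(\vartheta)\rVert$ over $\vartheta\in\Theta$. All minimizers are chosen measurably.

\subsection{The minimax rate}
For $\theta^0\in\mathcal H_\Lambda$ let $\mathcal H(\theta^0,\varepsilon)=\{\theta\in\mathcal H_\Lambda:\sup_u\lVert\theta(u)-\theta^0(u)\rVert\leq\varepsilon\}$.

\begin{Theorem}\label{thm:upper}
Let Assumption \ref{ass:obs} hold, let $\theta^0\in\mathcal H_\Lambda$, and let $u_0\in(0,1)$ be a time at which $\theta^0$ is non-resonant. If $L$ is unknown, assume in addition that $\theta^0$ maps $J$ into the interior of $\Theta_1$ and satisfies Assumption \ref{ass:V} on $J$. Then there are $\varepsilon,C>0$ such that, for all large $N$,
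\begin{gather*}
\sup_{\theta\in\mathcal H(\theta^0,\varepsilon)}\ \sup_{L\in\mathcal L}\ E\big[\lVert\hat\theta_N(u_0)-\theta(u_0)\rVert^2\big]\leq C\,\delta_N^{2\beta/(2\beta+1)}.
\end{gather*}
\end{Theorem}

The curves in the supremum need not be non-resonant. The rate cannot be improved, even if $L$ is known.

\begin{Theorem}\label{thm:lower}
Let Assumption \ref{ass:obs} hold with $N\delta_N\to\infty$, and let $L\in\mathcal L$ have $\Sigma>0$. Let $\theta^0\in\mathcal H_{\Lambda_0}$ for some $\Lambda_0<\Lambda$, and let $\theta^0(u_0)$, $u_0\in(0,1)$, be an interior point of $\Theta$. For every $\varepsilon>0$ there is a $c>0$ such that, for all large $N$ and all estimators $T_N$,
\begin{gather*}
\sup_{\theta\in\mathcal H(\theta^0,\varepsilon)}E\big[\lVert T_N-\theta(u_0)\rVert^2\big]\geq c\,\delta_N^{2\beta/(2\beta+1)}.
\end{gather*}
\end{Theorem}

We need three lemmas.

\begin{Lemma}\label{lem:mom}
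For large $N$ we have $E\lVert\hat\psi(u)-\psi(u)\rVert^2\leq C\delta_N^{2\beta/(2\beta+1)}$, uniformly in $\theta\in\mathcal H_\Lambda$, $L\in\mathcal L$ and $u$ in a compact subset of $(0,1)$.
\end{Lemma}
\begin{proof}
We begin with the classical argument for slowly varying systems, see \cite{De}. By compactness, $\norm{e^{A_\vartheta s}}\leq C_0e^{-3\lambda s}$ for some $\lambda>0$ and all $\vartheta\in\Theta$, $s\geq0$. Variation of constants gives
\begin{gather}\label{eq:duhamel}
U_N(Nt,Nt-s)-e^{A_{\theta(t)}s}=\int_0^se^{A_{\theta(t)}r}\big(A_{\theta(t-r/N)}-A_{\theta(t)}\big)U_N(Nt-r,Nt-s)\,dr,
\end{gather}
where the middle factor is $\mathcal O(r/N)$. Choose $T$ with $C_0e^{-\lambda T}\leq1/2$. For $s=T$ the right-hand side is $\mathcal O(1/N)$, so $\norm{U_N(r+T,r)}\leq e^{-2\lambda T}$ for all $r$ and large $N$. Hence $\norm{U_N(r+s,r)}\leq Ce^{-2\lambda s}$. Inserting this into \eqref{eq:duhamel} yields
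\begin{gather}\label{eq:kernelapprox}
|g_{N,t}(s)|\leq Ce^{-\lambda s},\qquad|g_{N,t}(s)-g_{\theta(t)}(s)|\leq CN^{-1}e^{-\lambda s}.
\end{gather}

Let $m_j(t)$ be the $j$-th moment of $\mu(g_{\theta(t)},L)$, $j\leq2d$. By the cumulant formula and \eqref{eq:kernelapprox}, $E[Y_N(t)^j]=m_j(t)+\mathcal O(1/N)$. The function $m_j$ is a smooth function of $\theta(t)$, so it is uniformly H\"older of order $\beta$. A Riemann sum approximation and Taylor's formula bound the bias of $\hat m_j(u)$ by $C(N^{-1}+\delta_N/b_N+b_N^\beta)$.

For $t<t_1$ split $Y_N(t_1)=X_1+X_2$, where $X_2$ is the part of the integral over $(-\infty,Nt]$. Then $X_1$ is independent of $Y_N(t)$, and the cumulant formula gives $\norm{X_2}_{L^{4d}}\leq Ce^{-\lambda N(t_1-t)}$. By H\"older's inequality,
\begin{gather}\label{eq:cov}
\big|Cov(Y_N(t)^j,Y_N(t_1)^j)\big|=\big|Cov(Y_N(t)^j,(X_1+X_2)^j-X_1^j)\big|\leq Ce^{-\lambda N(t_1-t)}.
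\end{gather}
Since $N\delta_N$ is bounded below, $Var(\hat m_j(u))\leq C\delta_N/b_N$ and $N^{-1}\leq C\delta_N$. So the mean squared error of $\hat m_j(u)$ has the stated order. Finally, the map from the moments to $\hat\psi$ is bounded and locally Lipschitz, and it sends the true moments, which range over a bounded set, to $\psi(u)$.
\end{proof}

Call $\theta_*\in\Theta$ \emph{regular} if it has a neighborhood $W$ in $\Theta$ on which the derivative $\mathrm D\Phi$ is injective and such that, for some $c>0$,
\begin{gather}\label{eq:regular}
\norm{\Phi(\vartheta)-\Phi(\vartheta_1)}\geq c\norm{\vartheta-\vartheta_1}\qquad\text{for all }\vartheta\in\Theta,\ \vartheta_1\in W.
\end{gather}
The regular points form a relatively open subset of $\Theta$.

\begin{Lemma}\label{lem:regular}
Every non-resonant $\theta_*\in\Theta$ is regular.
\end{Lemma}
\begin{proof}
If $\Phi(\vartheta)=\Phi(\theta_*)$, then $g_\vartheta=\pm g_{\theta_*}$ by Lemma \ref{lem:finite} and Proposition \ref{prop:rigid}. The condition $b_q>0$ and coprimality give $\vartheta=\theta_*$. By Lemma \ref{lem:finite} and Proposition \ref{prop:inf}, $\mathrm D\Phi(\theta_*)$ is injective. So \eqref{eq:regular} holds when both points lie in a small ball around $\theta_*$. By compactness, $\Phi(\vartheta)$ stays away from $\Phi(\theta_*)$ for $\vartheta\in\Theta$ outside this ball. It remains to take $W$ small.
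\end{proof}

\begin{Lemma}\label{lem:stable}
Under the assumptions of Theorem \ref{thm:upper} for unknown $L$, there are $\varepsilon,c>0$ such that
\begin{gather*}
\Big(\int_J\dist\big(\Phi(\theta(u))+v,\Phi(\Theta_1)\big)^2du\Big)^{1/2}\geq c\norm v
\end{gather*}
for all $\theta\in\mathcal H(\theta^0,\varepsilon)$ and all $v\in[-2D,2D]^d$ with $v_1=v_2=0$.
\end{Lemma}
\begin{proof}
Otherwise there are $\theta^n\to\theta^0$ uniformly and $v^n\neq0$ for which the left-hand side is $o(\norm{v^n})$. We may assume that $v^n\to v$ and $v^n/\norm{v^n}\to e$.

By continuity, for every $u\in J$ there is a $\vartheta(u)\in\Theta_1$ with $\Phi(\theta^0(u))+v=\Phi(\vartheta(u))$. So the quotient $R=M_{\theta^0(u)}/M_{\vartheta(u)}$ satisfies $R(2k)=e^{-v_k}$ for $k\leq d$, and by Lemma \ref{lem:finite} it does not depend on $u$. Proposition \ref{prop:blind}(a) gives $R(z)=\kappa c^{-z}$. Since $R(2)=R(4)=1$, we get $R=1$ and $v=0$.

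Let $J_0$ be the relatively open set of $u\in J$ for which $\theta^0(u)$ is regular. Along a subsequence, for almost every $u\in J_0$ there are $\vartheta^n\in\Theta_1$ with
\begin{gather*}
\Phi(\vartheta^n)-\Phi(\theta^n(u))=v^n+o(\norm{v^n}).
\end{gather*}
By \eqref{eq:regular}, $\norm{\vartheta^n-\theta^n(u)}=\mathcal O(\norm{v^n})$. Dividing by $\norm{v^n}$ and passing to a limit point, we see that $e$ lies in the range of $\mathrm D\Phi(\theta^0(u))$. On $J_0$ this matrix is injective and continuous in $u$. So the conclusion holds for every $u\in J_0$, and by Lemma \ref{lem:regular} for every non-resonant time.

For each such time choose $\dot\theta(u)$ with $\mathrm D\Phi(\theta^0(u))\dot\theta(u)=e$. Then $S=\dot M_{\theta^0(u)}/M_{\theta^0(u)}$ satisfies $S(2k)=e_k$ for $k\leq d$, where $e_k$ is the $k$-th coordinate of $e$. By Lemma \ref{lem:finite}, $S$ does not depend on $u$, and by Proposition \ref{prop:blind}(b) it is affine. Since $S(2)=S(4)=0$, we get $e=0$. This contradicts $\norm e=1$.
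\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:upper}.}
Suppose first that $L$ is unknown. Take $\varepsilon$ so small that Lemma \ref{lem:stable} applies and $\theta(J)\subset\Theta_1$. Let $Q$ be the contrast \eqref{eq:contrast} with $\psi$ in place of $\hat\psi$, and put $\rho_N=\lVert\hat\psi-\psi\rVert_{L^2(J)}$. Then $|\hat Q-Q|\leq\rho_N$ and $Q(\alpha(L))=0$. Hence
\begin{gather*}
c\norm{\hat\alpha-\alpha(L)}\leq Q(\hat\alpha)\leq\hat Q(\hat\alpha)+\rho_N\leq\hat Q(\alpha(L))+\rho_N\leq2\rho_N.
\end{gather*}
If $L$ is known, $\hat\alpha=\alpha(L)$. In both cases Lemma \ref{lem:regular} shows that, for small $\varepsilon$, the inequality \eqref{eq:regular} holds with $\vartheta_1=\theta(u_0)$. The definition of $\hat\theta_N$ then gives
\begin{gather*}
c\lVert\hat\theta_N(u_0)-\theta(u_0)\rVert\leq\lVert\Phi(\hat\theta_N(u_0))-\Phi(\theta(u_0))\rVert\leq2\lVert\hat\psi(u_0)-\psi(u_0)\rVert+2\norm{\hat\alpha-\alpha(L)}.
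\end{gather*}
Lemma \ref{lem:mom} completes the proof.\qed

\medskip
\noindent\textit{Proof of Theorem \ref{thm:lower}.}
Let $w$ be smooth with support in $[-1,1]$ and $w(0)=1$, and put $f(t)=\eta\,b_N^\beta\,w((t-u_0)/b_N)$. Obtain $\theta^1$ from $\theta^0$ by multiplying the moving average coefficients by $1+f(t)$. For small fixed $\eta>0$ and large $N$ we have $\theta^1\in\mathcal H(\theta^0,\varepsilon)$ and $\lVert\theta^1(u_0)-\theta^0(u_0)\rVert\geq c\eta b_N^\beta$.

Under $\theta^0$ the vector of observations is $X+Z$, where $X\sim\mathcal N(0,S)$ comes from the Brownian part of $L$ and $Z$ from the independent jump part. Under $\theta^1$ it is $(\mathbf 1+F)(X+Z)$ with $F=\operatorname{diag}(f(\tau_i^N))$. By \eqref{eq:kernelapprox}, the diagonal entries of $S$ are bounded above and away from zero, and $|S_{ij}|\leq Ce^{-\lambda N\delta_N|i-j|}$. As $N\delta_N\to\infty$, the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$ for large $N$. Given $Z$, both laws are Gaussian, with Kullback--Leibler divergence
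\begin{gather*}
\sum_i\big(F_{ii}-\log(1+F_{ii})\big)+\tfrac12\tr(S^{-1}FSF)+\tfrac12\lVert S^{-1/2}FZ\rVert^2.
\end{gather*}
Its expectation is at most $C\sum_iF_{ii}^2\leq C\eta^2b_N^{2\beta+1}/\delta_N=C\eta^2$. By convexity, the divergence between the unconditional laws obeys the same bound. The two-point method \cite[Theorem 2.2]{Ts} gives the claim.\qed

\begin{Remark}\normalfont
Several questions remain open. We have not classified the commensurable pairs with equal marginals; Example \ref{ex:beta}, its rescalings and its compositions with polynomials are the only ones we know. We do not know whether the restriction on the type of $h_u$ in Theorem \ref{thm:unknown} can be removed. Finally, Lemma \ref{lem:finite} gives no explicit bound on $d(p)$, which determines how many moments the estimator uses.
\end{Remark}

\end{document}
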